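\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Observational Range and Existence of $T$-Observers for Lur'e Systems\\
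with Scalar or Coulomb Set-valued Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sliding mode observer of Adly, Huang and Le for set-valued Lur'e systems rejects the uncertainties in an observational range, which is defined by a Lyapunov matrix. It is also a $T$-observer: its error at each instant is bounded in terms of the energy of the remaining uncertainty. We ask which subspaces can be rejected in this way by an arbitrary causal estimator, with constants independent of the input. We answer this for a linear plant whose feedback is either a multivalued scalar maximal monotone operator or the Sign operator of $\R^m$. We assume that the control can steer the argument of the feedback and that the rejected directions are independent of the feedback directions. A subspace can be rejected if and only if it lies in an observational range and an explicit disturbance-free system has no nonzero solution bounded in the past. In particular, the range condition and the passivity equality are necessary for every $T$-observer. When the subspace has maximal dimension, the ideal sliding motion attains every error bound of this type that any estimator attains. The usual Lyapunov inequality is not necessary in general, and we identify a class of systems for which it is.
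\end{abstract}

\noindent\textbf{Keywords.} Set-valued Lur'e systems; $T$-observer; range condition; sliding mode observer

\smallskip
\noindent\textbf{AMS Subject Classification.} 34A60, 47H05, 93B07, 93B53

\section{Introduction}

A set-valued Lur'e system is a linear system in feedback with a maximal monotone operator. Mechanisms with dry friction, relay systems and circuits with ideal diodes have this form (see \cite{bt} for a survey). In these applications only a part of the state is measured and the model is uncertain. One therefore looks for observers that remove as much of the uncertainty as possible and tolerate the rest.

Luenberger-like observers for such systems were given by Brogliato--Heemels \cite{bh}, following Arcak--Kokotovi\'c \cite{ak}, and were developed in \cite{huang,tbp}. Sliding mode observers are due to Le \cite{le} and Adly--Le \cite{al}. More recently, Adly--Huang--Le \cite{ahl} considered
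\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x=Ax+B\omega+Gu+\xi,\\[1mm]
\omega\in-\cF(Cx),\\[1mm]
y=Fx,
\end{array}\right.
\end{equation}
where $x\in\R^n$, $y\in\R^p$, the operator $\cF:\R^m\rightrightarrows\R^m$ is maximal monotone, $u$ is known and $\xi$ is unknown. (They also allow a Lipschitz nonlinearity, which we do not treat.) With $e_y=F\tilde x-y$, their observer is
\begin{equation}\label{smo}
\left\{\begin{array}{l}
\dot{\tilde x}\in A\tilde x+B\tilde\omega+Gu-Le_y-P^{-1}F^T\Big(\kappa_1\Sign(e_y)+\dfrac{\kappa_3e_y}{\|e_y\|^2+\delta}\Big),\\[2mm]
\tilde\omega\in-\cF(C\tilde x-Ke_y),
\end{array}\right.
\end{equation}
where $P>0$, $L$ and $K$ solve
\begin{gather}
P(A-LF)+(A-LF)^TP<0,\label{lmi}\\
B^TP=C-KF.\label{pbc}
\end{gather}
The part of $\xi$ in the \emph{observational range} $\im(P^{-1}F^T)$ is rejected by the switching term. The error at time $t$ is at most a decaying term plus a multiple of the $L^2(0,t)$ norm of the other part. An observer with such an estimate is called a $T$-observer in \cite{ahl}.

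However, the observational range is defined by the matrix $P$, which comes from a proof and not from the plant. A different algorithm might reject other subspaces, or reject the same one with a smaller error. Adly--Le \cite[Section 7]{al} already asked whether the range condition can be removed, and later designs such as \cite{annabi} enlarge the set of feasible matrix inequalities by changing the observer. This leads to the following question. \emph{Which subspaces can be rejected by some $T$-observer, of any structure, and with which constants?}

We answer it when $\cF$ is a multivalued scalar operator or the Coulomb law $\Sign$ in $\R^m$, under the rank conditions in Assumptions 2 and 3 below. The idea is to study the \emph{hidden motions}, the differences of trajectories that are compatible with monotonicity and invisible in the output.
\begin{itemize}
\item The constants achievable by $T$-observers are exactly those for which the hidden motions satisfy the same estimate (Theorem \ref{exact}).
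\item A rejected subspace always lies in $\im(P^{-1}F^T)$ for some $P>0$ solving \eqref{pbc}. If it has dimension $p$, the ideal sliding motion of \eqref{smo} is optimal among all estimators, whether or not \eqref{lmi} is feasible (Theorem \ref{range}).
\item The exact substitute for \eqref{lmi} is that an explicit disturbance-free system has no nonzero solution bounded in the past (Theorem \ref{main}). No assumption is made on the relative degree or the left invertibility of the measured system. For $m\ge2$ the criterion may involve one extra scalar variable, the energy stored in fast invisible oscillations.
\end{itemize}

For linear plants the existence question was settled by Hautus \cite{hautus}, and Corless--Tu \cite{ct} related his conditions to a Lyapunov inequality with a range condition. For Lur'e systems, the designs above and those of \cite{cc} give sufficient conditions. The converse theorems of \cite{ks,kvs} concern stability and quantify over a class of feedbacks, whereas here $\cF$ is fixed and known to the observer. The comparison of indistinguishable trajectories is a standard way to obtain necessary conditions \cite{sw,mrv,sm}. We also borrow the use of Lipschitz extension to build decoders (see, e.g., \cite{cdpw}), and the description of weak limits by defect terms and entropy inequalities \cite{tartar}. We know of no earlier necessary and sufficient condition on the data of \eqref{sys}.

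Section 2 fixes the notation and recalls three known results. Section 3 contains the main theorems. Three examples are worked out in Section 4, and Section 5 lists some open problems.

\section{Notations and mathematical background}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, $\ball$ for the closed unit ball, and $s^\pm=\max\{\pm s,0\}$. The notation $P>0$ includes symmetry. The space $H^1$ consists of the absolutely continuous functions with derivative in $L^2$. We set $\Sign(s)=\{s/\|s\|\}$ for $s\neq0$ and $\Sign(0)=\ball$. This operator and all maximal monotone operators on $\R$ are subdifferentials of proper lower semicontinuous convex functions \cite{brezis}.

\begin{lemma}[Kirszbraun's theorem, see \cite{valentine}]\label{kirsz}
A $1$-Lipschitz map from a subset of a real Hilbert space into $\R^n$ has a $1$-Lipschitz extension to the whole space.
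\end{lemma}

\begin{lemma}[{\cite[Proposition 3.12]{brezis}}]\label{wp}
Let $\phi$ be a proper lower semicontinuous convex function on a Euclidean space, $\Lambda$ a linear map and $h\in L^2(0,T)$. For each initial value in $\overline{\dom\phi}$, the inclusion $\dot\eta\in-\partial\phi(\eta)+\Lambda\eta+h$ has a unique solution that is continuous on $[0,T]$ and lies in $H^1(\delta,T)$ for every $\delta>0$.
\end{lemma}

\begin{lemma}[\cite{yuan}]\label{yuan}
If two quadratic forms satisfy $\min\{Q_1,Q_2\}\le0$ everywhere, then some convex combination of them is negative semidefinite.
\end{lemma}

By adding $\varepsilon\|\cdot\|^2$ to both forms, one sees that the combination can be taken negative definite when $\min\{Q_1,Q_2\}<0$ away from the origin.

\section{Existence of $T$-observers and the convergence analysis}

Let $\cS=\im D$ with $D\in\R^{n\times q}$, where $q=0$ is allowed, and write $\xi=D\xi_1+\xi_2$. A \emph{trajectory} on $[0,t]$ is a solution of \eqref{sys} with $x\in H^1$ and $\omega,u,\xi_1,\xi_2\in L^2$. An \emph{estimator} is any rule that assigns a vector $\tilde x(t)$ to an initial guess $\tilde x_0$ and the restrictions of $u$ and $y$ to $[0,t]$.

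\begin{definition}\label{defT}
An estimator is a $T$-observer rejecting $\cS$, with constants $M,\lambda,\mu>0$, if
\begin{equation}\label{T}
\|\tilde x(t)-x(t)\|^2\le M^2\exp(-2\lambda t)\|\tilde x_0-x(0)\|^2+\mu^2\int_0^t\|\xi_2(s)\|^2ds
\end{equation}
for every $t>0$, every $\tilde x_0$ and every trajectory on $[0,t]$.
\end{definition}

We use the following assumptions.

\medskip
\noindent\textbf{Assumption 1:} Either $\cF=\Sign$ on $\R^m$, or $m=1$, the maximal monotone operator $\cF$ is multivalued at some point, and the slopes of the chords of its graph have infimum $0$.

\medskip
\noindent\textbf{Assumption 2:} The matrix $C(sI-A)^{-1}G$ has rank $m$ for some $s$.

\medskip
\noindent\textbf{Assumption 3:} The matrix $F$ has rank $p$ and $(B\;\;D)$ has rank $m+q$.

\begin{remark}
i) Definition \ref{defT} is the notion of \cite{ahl} with constants that do not depend on the signals, which is what the proof there provides. Writing it with squares changes $M$, and changes $\mu$ by an arbitrarily small amount.

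\noindent ii) The condition on the slopes is a normalization. If $\dom\cF$ is not a point and the infimum is $k$, replace $\cF$ by $\cF-kI$ and $A$ by $A-kBC$. This changes neither the trajectories nor Assumptions 2 and 3.
\end{remark}

\begin{definition}
A hidden motion with disturbance $d\in L^2$ is a function $e\in H^1$ such that, for some $w,v\in L^2$,
\begin{equation}\label{hid}
\dot e=Ae+Bw+Dv+d,\qquad Fe=0,\qquad\langle w,Ce\rangle\le0\quad\text{a.e.}
\end{equation}
\end{definition}

By monotonicity, the difference of two trajectories with the same $u$ and $y$ is a hidden motion. The next lemma gives a converse at small scales, although \eqref{hid} does not involve $\cF$.

\begin{lemma}\label{lift}
Suppose that Assumption 1 holds. Let $h\in H^1(0,T;\R^m)$ and $b\in L^\infty(0,T;\R^m)$ satisfy $\langle h,b\rangle\ge0$ a.e., and let $\varepsilon>0$. For every small $\rho>0$ there are $c\in H^1$ and $f,f'\in L^\infty$ such that
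\[
f\in\cF(c),\quad f'\in\cF(c+\rho h)\quad\text{a.e.},\qquad\|f'-f-\rho b\|_{L^2}\le\varepsilon\rho .
\]
\end{lemma}

\begin{proof}
Let $\cF=\Sign$. Take $c=0$ and $f'=h/\|h\|$, with $f'=0$ where $h=0$, and let $f$ be the projection of $f'-\rho b$ onto $\ball$. Since $\|f'-\rho b\|^2\le1+\rho^2\|b\|^2$, we have $\|f'-f-\rho b\|\le\rho^2\|b\|^2/2$, which suffices.

Now let $m=1$ and fix $\eta>0$. Choose a compact interval $I\subset\dom\cF$ containing a point $s_0$ where $\cF$ is multivalued and the abscissas of a chord of slope less than $\eta$. Let $\cF_0(s)=\cF(s)\cap[-N,N]$. For large $N$, this map has nonempty values on $I$, its graph contains the ends of the chord, and $\cF_0(s_0)$ has length $j>0$. For small $|l|$ put
\[
I_l=I\cap(I-l),\qquad J(l,s)=\cF_0(s+l)-\cF_0(s),\qquad J(l)=\bigcup_{s\in I_l}J(l,s).
\]
The map $J(l,\cdot)$ has a compact graph and interval values, so $J(l)$ is an interval.

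Let $l>0$ be small. The choice $s=s_0$ or $s=s_0-l$ shows that $J(l)$ contains a number at least $j$. If the chord has horizontal length $l_0$, it covers at least $l_0/(2l)$ consecutive intervals of length $l$, so $J(l)$ contains a number in $[0,2\eta l]$. Moreover $J(-l)=-J(l)$ and $J(0)\supset[-j,j]$. Hence, for small $\rho$,
\[
\dist\big(\rho b(t),J(\rho h(t))\big)\le2\eta\rho|h(t)|\quad\text{a.e.}
\]

Fix such a $\rho$. Let $\{s_i\}$ be a countable dense subset of $I$ containing the ends of $I$ and all points where $\cF_0$ is multivalued. At the other points of $I$, the map $\cF_0$ is single-valued and continuous. So for a.e.\ $t$, at least one function $c$ in the countable family $\{s_i,\ s_i-\rho h\}$ satisfies
\begin{equation}\label{good}
c(t)\in I_{\rho h(t)},\qquad\dist\big(\rho b(t),J(\rho h(t),c(t))\big)\le\eta\rho\,(2|h(t)|+1).
\end{equation}
Up to a set $E_0$ of arbitrarily small measure, $[0,T]$ is then a finite union of disjoint compact sets, on each of which one member of the family satisfies \eqref{good}. Glue these members by a smooth partition of unity and project the result onto $I_{\rho h(t)}$. This gives $c\in H^1$ satisfying \eqref{good} outside $E_0$.

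Choose measurable selections $f\in\cF_0(c)$ and $f'\in\cF_0(c+\rho h)$ that attain the distance. The error is at most $2N+\rho\|b\|_{L^\infty}$ on $E_0$. The conclusion follows by taking $\eta$ small in terms of $\varepsilon$, and then the measure of $E_0$ small in terms of $\rho$.
\end{proof}

\begin{theorem}\label{exact}
Suppose that Assumptions 1 and 2 hold. There is a $T$-observer rejecting $\cS$ with constants $M,\lambda,\mu$ if and only if every hidden motion on every interval $[0,T]$ satisfies
\begin{equation}\label{H}
\|e(T)\|^2\le M^2\exp(-2\lambda T)\|e(0)\|^2+\mu^2\int_0^T\|d(s)\|^2ds .
\end{equation}
The ``if'' part holds for every monotone $\cF$ and every $G$.
\end{theorem}

\begin{proof}
Assume \eqref{H} and fix the data $(u,y)$ on $[0,t]$. Equip $\R^n\times L^2(0,t;\R^n)$ with the Hilbert norm whose square is the right-hand side of \eqref{H} for $T=t$. On the trajectories that produce the data, \eqref{H} shows that $(x(0),\xi_2)\mapsto x(t)$ is well defined and $1$-Lipschitz. Extend this map by Lemma \ref{kirsz} and let $\tilde x(t)$ be its value at $(\tilde x_0,0)$. Then \eqref{T} holds.

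Conversely, suppose that a $T$-observer exists and let $e$ be a hidden motion on $[0,T]$. We may assume that $w$ and $v$ are bounded. Indeed, we can replace them by $0$ where they are large and add the difference to $d$, which changes $d$ as little as we wish in $L^2$. Fix $\varepsilon>0$ and apply Lemma \ref{lift} with $h=Ce$ and $b=-w$.

By Assumption 2, $C$ is onto. Let $x_u$ solve $\dot x_u=Ax_u-Bf+Gu$ from a fixed initial state with $Cx_u(0)=c(0)$. The matrix $C(sI-A)^{-1}G$ has a rational right inverse. Hence every smooth function vanishing near $t=0$ is the zero-state response of $(A,G,C)$ to a smooth input. Such functions are dense among the $H^1$ functions vanishing at $0$. So we can choose $u$ for which $r=C^T(CC^T)^{-1}(c-Cx_u)$ satisfies $\|\dot r-Ar\|_{L^2}\le\varepsilon\rho$.

Then $x=x_u+r$ has $Cx=c$, and it is a trajectory with $\omega=-f$, $\xi_1=0$ and $\xi_2=\dot r-Ar$. The function $x'=x+\rho e$ is a trajectory with the same $u$ and $y$, and with
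\[
\omega'=-f',\qquad\xi_1'=\rho v,\qquad\xi_2'=\rho d+\xi_2+B(f'-f-\rho b).
\]
Start the observer from $\tilde x_0=x(0)$. It returns the same value for both trajectories, so \eqref{T} gives
\[
\|e(T)\|\le\mu\varepsilon+\Big(M^2\exp(-2\lambda T)\|e(0)\|^2+\mu^2\big(\|d\|_{L^2}+(1+\|B\|)\varepsilon\big)^2\Big)^{1/2}.
\]
Letting $\varepsilon\to0$, we obtain \eqref{H}.
\end{proof}

\begin{remark}\label{local}
The scale $\rho$ can be taken arbitrarily small. Hence all our necessary conditions remain valid if \eqref{T} is required only when $\|\xi_1\|_{L^\infty}$, $\|\xi_2\|_{L^2}$ and the initial error are below a known positive bound. In particular they apply to \eqref{smo}, whose gain $\kappa_1$ uses a bound on $\xi_1$. The input $u$ in the proof may be large.
\end{remark}

When $q=p$ and $FD$ is invertible, put $H=D(FD)^{-1}$ and $\Pi=I-HF$, and consider
\begin{equation}\label{slide}
\left\{\begin{array}{l}
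\dot\eta=\Pi(A\tilde x+B\tilde\omega+Gu),\qquad\eta\in\ker F,\\[1mm]
\tilde\omega\in-\cF(C\tilde x),\\[1mm]
\tilde x=\eta+Hy.
\end{array}\right.
\end{equation}
We take for $\tilde x(0)$ the Euclidean projection of $\tilde x_0$ onto $\{x: Fx=y(0),\ Cx\in\overline{\dom\cF}\}$. If $\cS=\im(P^{-1}F^T)$, then \eqref{slide} is the motion of \eqref{smo} on the surface $e_y=0$. It also has the form of the reduced-order observers in \cite{huang,al}.

\begin{theorem}\label{range}
Suppose that Assumptions 1--3 hold and that some $T$-observer rejects $\cS$ with constants $M,\lambda,\mu$.
\begin{enumerate}
\item[{\rm(a)}] There exist $P>0$ and $K$ such that
\begin{equation}\label{R}
B^TP=C-KF\qquad\text{and}\qquad\cS\subset\im(P^{-1}F^T).
\end{equation}
In particular $FD$ is injective and $q\le p$.
\item[{\rm(b)}] If $q=p$, then \eqref{slide} is well posed and is a $T$-observer rejecting $\cS$ with the same constants $M,\lambda,\mu$.
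\item[{\rm(c)}] If $q=p$, the error $e=\tilde x-x$ of \eqref{slide} also satisfies the strong $H^\infty$ estimate $\|e\|_{L^2(0,\infty)}\le M'(\|e(0)\|+\|\xi_2\|_{L^2(0,\infty)})$ for some $M'$, and $e(t)\to0$ whenever $\xi_2(t)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here and below we put
\[
\cN=\ker F,\qquad\cU=\im(B\;\;D),\qquad\cW=\cN\cap\cU .
\]

\noindent(a) By Assumption 3, the formula $\Phi(Bw+Dv,e)=\langle w,Ce\rangle$ defines a bilinear form on $\cU\times\cN$. Let $g:[0,t_1]\to\cW$ be a smooth path with $\Phi(\dot g,g)\le0$. Then $e(t)=g(t_1t/T)$ is a hidden motion on $[0,T]$ with $d=-Ae$. Letting $T\to0$ in \eqref{H} gives
\begin{equation}\label{fast}
\|g(t_1)\|\le M\|g(0)\|.
\end{equation}
The paths $g(t)=tg_0$ show that $\Phi(g_0,g_0)>0$ for all nonzero $g_0\in\cW$.

Suppose that $\Phi$ is not symmetric on $\cW$. Then there are $g_1,g_2\in\cW$, orthonormal for its symmetric part, with $\Phi(g_1,g_2)=-\Phi(g_2,g_1)=\nu>0$. The spiral $g(t)=\exp(\nu t)(g_1\cos t+g_2\sin t)$ satisfies $\Phi(\dot g,g)=0$ and is unbounded, contrary to \eqref{fast}. So $\Phi$ is a scalar product on $\cW$.

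Write $\cU=\cW\oplus\cU'$, $\cN=\cW\oplus\cN'$ and $\R^n=\cW\oplus\cU'\oplus\cN'\oplus\cY'$. The only diagonal block that $\Phi$ prescribes is the one on $\cW$, and no two prescribed off-diagonal blocks are in transposed positions. Hence $\Phi$ has a symmetric extension to $\R^n$, which is positive definite if the other three diagonal blocks are large. Its matrix $P$ satisfies
\begin{equation}\label{key}
\langle P(Bw+Dv),e\rangle=\langle w,Ce\rangle\qquad\text{for all }w,\ v\text{ and }e\in\cN .
\end{equation}
This says that $C-B^TP$ and $D^TP$ vanish on $\ker F$, which is equivalent to \eqref{R}.

\smallskip
\noindent(b) Give $\cN$ the scalar product defined by $P$. The map $\Pi B:\R^m\to\cN$ is injective by Assumption 3. By \eqref{key} its adjoint is $C|_\cN$, which is therefore onto. Choose a matrix $H'$ with range in $\cN$ and $CH'=CH$, and write $\cF=\partial\phi$. In the variable $\eta+H'y$, system \eqref{slide} has the form of Lemma \ref{wp} with the function $\phi\circ C|_\cN$. So it is well posed.

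The error $e=\eta-\Pi x$ lies in $\cN$. With $w=\tilde\omega-\omega$, it satisfies
\[
\dot e=\Pi(Ae+Bw-\xi_2),\qquad\langle w,Ce\rangle\le0 .
\]
Since $\im(I-\Pi)=\cS$, it is a hidden motion with $d=-\xi_2$ on each interval $[\delta,t]$. Apply \eqref{H}, let $\delta\to0$, and note that $\|e(0)\|\le\|\tilde x_0-x(0)\|$.

\smallskip
\noindent(c) Choose $\tau>0$ with $M\exp(-\lambda\tau)\le1/2$. For $t\ge\tau$, \eqref{H} gives
\[
\|e(t)\|^2\le\tfrac14\|e(t-\tau)\|^2+\mu^2\int_{t-\tau}^t\|\xi_2(s)\|^2ds .
\]
Iteration yields the convergence. Integration, together with \eqref{H} for $t\le\tau$, yields $\frac34\|e\|_{L^2}^2\le\tau M^2\|e(0)\|^2+2\tau\mu^2\|\xi_2\|^2_{L^2}$.
\end{proof}

It remains to find what must be added to \eqref{R}. Fix $P>0$ satisfying \eqref{R}, and write $(x,x')=\langle Px,x'\rangle$ and $|x|^2=(x,x)$. From now on orthogonality refers to this product. Put
\[
\cZ=\cN\cap\cW^\perp,\qquad\cY=(\cN+\cU)^\perp,\qquad\text{so that}\quad\R^n=\cZ\oplus\cU\oplus\cY .
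\]
We decompose $Ae=A_\cZ e+A_\cU e+A_\cY e$ and $d=d_\cZ+d_\cU+d_\cY$ accordingly. For $e\in\cN$ we write
\[
e=\zeta+z,\quad\zeta\in\cZ,\ z\in\cW,\qquad R(e)=(A_\cU e,e).
\]
By \eqref{key}, a path $e\in H^1$ in $\cN$ is a hidden motion with disturbance $d$ if and only if
\begin{equation}\label{split}
\dot\zeta=A_\cZ e+d_\cZ,\qquad0=A_\cY e+d_\cY,\qquad(\dot z,z)\le R(e)+(d_\cU,e).
\end{equation}
Thus $z$ may shrink or turn at any speed. Fast oscillations of $z$ need a non-negligible disturbance unless they take place in
\[
\cW_0=\{g\in\cW: Ag\in\cN+\cU\}=\{g\in\cW:A_\cY g=0\}.
\]
On $\cW_0$ we have $R(g)=(Ag,g)$. We set $a=\max\{(Ag,g):g\in\cW_0,\ |g|=1\}$, and $a=0$ if $\cW_0=\{0\}$.

\begin{definition}\label{limit}
A limit motion is a pair of bounded measurable functions $e:(-\infty,0)\to\cN$ and $\sigma:(-\infty,0)\to[0,\infty)$ such that, in the sense of distributions,
\begin{equation}\label{lim}
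\dot\zeta=A_\cZ e,\qquad A_\cY e=0,\qquad\frac12\frac{d}{dt}\big(|z|^2+\sigma\big)\le R(e)+a\sigma .
\end{equation}
If $\cW_0=\{0\}$ or $\dim\cW=1$, we require $\sigma=0$. If $\dim\cW=1$, we identify $\cW$ isometrically with $\R$ and also require, for every continuous $\psi:\R\to[0,\infty)$,
\begin{equation}\label{ent}
\frac{d}{dt}\int_0^{z(t)}s\,\psi(s)\,ds\le\psi(z)R(e).
\end{equation}
\end{definition}

Condition \eqref{ent} lets $z$ jump towards zero but not across it. The variable $\sigma$ is the energy of the oscillations in $\cW_0$.

\begin{theorem}\label{main}
Suppose that Assumptions 1--3 hold. The following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] System \eqref{sys} has a $T$-observer rejecting $\cS$.
\item[{\rm(b)}] Condition \eqref{R} holds for some $P>0$ and $K$, and every limit motion vanishes a.e.
\end{enumerate}
Any solution $P$ of \eqref{R} may be used in {\rm(b)}. The implication {\rm(b)}$\Rightarrow${\rm(a)} holds for every monotone $\cF$ and every $G$.
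\end{theorem}

\begin{proof}
We write $E=|e|^2+\sigma$, and $c_0$ denotes constants that may change from line to line.

\smallskip
\noindent(b)$\Rightarrow$(a). Let $\alpha$ be the operator norm of $A$ for $|\cdot|$. By \eqref{key}, hidden motions satisfy $(\dot e,e)\le(Ae+d,e)$, so
\begin{equation}\label{grow}
|e(t)|\le\exp(\alpha(t-s))\Big(|e(s)|+\int_s^t|d|\Big),\qquad s\le t .
\end{equation}
We claim that, for some integer $k$, all hidden motions on $[-k,0]$ satisfy
\begin{equation}\label{claim}
|e(0)|\le\tfrac12\max_{[-k,0]}|e|+k\|d\|_{L^2(-k,0)} .
\end{equation}
Otherwise there are hidden motions $e_k=\zeta_k+z_k$ on $[-k,0]$ with $|e_k(0)|=1$, $|e_k|\le2$ and $\|d_k\|_{L^2}\le1/k$. The following convergences hold along a subsequence, on bounded intervals.

By \eqref{split}, $\zeta_k$ is bounded in $H^1$, so $\zeta_k\to\zeta$ uniformly. Also $z_k\rightharpoonup z$ weakly in $L^2$, and $e=\zeta+z$ satisfies the first two relations in \eqref{lim}. The functions $|z_k|^2$ are bounded and their derivatives are at most $c_0(1+|d_k|)$, so their variations are bounded. By Helly's theorem they converge pointwise to a function $r$. Hence
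\[
|z_k-z|^2\rightharpoonup\sigma:=r-|z|^2\ge0 .
\]
Since $A_\cY(z_k-z)\to0$ in $L^2$, the distance from $z_k-z$ to $\cW_0$ tends to zero in $L^2$. This gives $\sigma=0$ if $\cW_0=\{0\}$, and in all cases $R(e_k-e)\le a|z_k-z|^2+o(1)$ in $L^1$. The difference $R(e_k)-R(e)-R(e_k-e)$ is linear in $e_k-e$ and tends weakly to zero. Passing to the limit in \eqref{split} gives the inequality in \eqref{lim}.

If $\dim\cW=1$, multiply the inequality in \eqref{split} by $\psi(z_k)$. The choices $\psi(s)=s^\pm$ bound the variations of $(z_k^\pm)^3$, so $z_k\to z$ a.e. Therefore $\sigma=0$ and \eqref{ent} holds.

Thus $(e,\sigma)$ is a limit motion and $|e_k|^2\to E$ a.e. By \eqref{grow}, $E(t)\ge\exp(2\alpha t)>0$, contrary to (b). This proves \eqref{claim}.

Define $\lambda>0$ by $\exp(\lambda k)=3/2$. For a hidden motion on $[0,T]$, let $X$ be the maximum of $\exp(\lambda t)|e(t)|$ and let $X_d$ be the $L^2$ norm of $\exp(\lambda t)d(t)$. If the maximum is attained in $[0,k]$, then $X\le c_0(|e(0)|+X_d)$ by \eqref{grow}. Otherwise $X\le\frac34X+\frac32kX_d$ by \eqref{claim}. In both cases
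\[
|e(T)|\le c_0\big(\exp(-\lambda T)|e(0)|+\|d\|_{L^2}\big),
\]
and Theorem \ref{exact} gives (a).

\smallskip
\noindent(a)$\Rightarrow$(b). Theorem \ref{range} gives \eqref{R}. Take any solution $P$, and let $\pi$ be the orthogonal projection onto $\cU$. In \eqref{split} we may choose $d_\cU$ parallel to $\pi e$. So every path $e\in H^1$ in $\cN$ is a hidden motion with a disturbance satisfying
\begin{equation}\label{cost}
|d|\le|\dot\zeta-A_\cZ e|+|A_\cY e|+\Delta(e),\qquad\Delta(e):=\frac{\big((\dot z,z)-R(e)\big)^+}{|\pi e|},
\end{equation}
where $0/0=0$. Note that $|\pi e|^2=|\pi\zeta|^2+|z|^2$ and $|R(e)|\le c_0|e||\pi e|$.

Let $(e,\sigma)$ be a limit motion and let $I\subset(-\infty,0)$ be a compact interval. We shall construct hidden motions $e_k$ on $I$ such that
\begin{equation}\label{approx}
\|d_k\|_{L^2}\to0\qquad\text{and}\qquad|e_k|^2\to E\ \text{ in measure}.
\end{equation}
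Then \eqref{H} gives $E(t)\le c_0\exp(-2\lambda(t-s))E(s)$ for a.e.\ $s<t$, with $c_0$ independent of $I$. Letting $s\to-\infty$ gives $E=0$, as required. There are three cases.

\smallskip
\noindent\emph{Case 1: $\cW_0=\{0\}$.} Here $A_\cY$ is injective on $\cW$, so $A_\cY e=0$ makes $z$ a linear function of $\zeta$. Thus $e$ is Lipschitz and is itself a hidden motion with $d=0$.

\smallskip
\noindent\emph{Case 2: $\cW_0\ne\{0\}$ and $\dim\cW\ge2$.} Fix $\delta>0$ and a unit vector $g\in\cW_0$ with $R(g)=a$. Mollify $e$ and $r=|z|^2+\sigma$ in time, add $\delta$ to $r$, and redefine $\sigma=r-|z|^2$. We keep the same letters. The linear relations in \eqref{lim} are preserved, and $\sigma\ge\delta$ by Jensen's inequality. If the mollification is fine enough, then
\[
\tfrac12\dot r\le R(e)+a\sigma+\epsilon(t)\quad\text{on }I,\qquad\|\epsilon\|_{L^2}\le c_0\delta .
\]

The line $z+\R g$ meets the sphere of radius $\sqrt r$ at the points $z+s_\pm g$, where $s_-<0<s_+$ and $s_+s_-=-\sigma$. Let $\theta_\pm>0$ have sum $1$ and satisfy $\theta_+s_++\theta_-s_-=0$. Then $\theta_+s_+^2+\theta_-s_-^2=\sigma$, so
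\[
\theta_+R(e+s_+g)+\theta_-R(e+s_-g)=R(e)+a\sigma .
\]
Divide $I$ into $k$ equal intervals, and split each in the proportions $\theta_\pm$ taken at its left end. Let $\hat z_k=z+s_\pm g$ on the respective parts. The unit sphere of $\cW$ is connected, so we can modify $\hat z_k$ on a set of measure at most $1/k$ to make it Lipschitz while keeping $|\hat z_k|^2=r$. With $\hat e_k=\zeta+\hat z_k$, we have in $L^2$
\[
\hat e_k\rightharpoonup e,\qquad R(\hat e_k)\rightharpoonup R(e)+a\sigma,\qquad A_\cY\hat e_k\to0 .
\]

Integrating from the left end of $I$, define
\[
\zeta_k=\zeta+\int A_\cZ(\hat e_k-e),\qquad r_k=r+2\int\big(R(\hat e_k)-R(e)-a\sigma\big).
\]
These converge uniformly to $\zeta$ and $r$. For large $k$ put $z_k=\sqrt{r_k/r}\;\hat z_k$ and $e_k=\zeta_k+z_k$. Then $e_k-\hat e_k\to0$ uniformly, and
\[
\dot\zeta_k=A_\cZ\hat e_k,\qquad(\dot z_k,z_k)=\tfrac12\dot r_k\le R(\hat e_k)+\epsilon,\qquad|\pi e_k|^2\ge r_k\ge\delta/2 .
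\]
By \eqref{cost}, $\limsup_k\|d_k\|_{L^2}\le c_0\sqrt\delta$, while $|e_k|^2\to|\zeta|^2+r$ uniformly. Let $\delta$ and the mollification parameter tend to zero. A diagonal sequence satisfies \eqref{approx}.

\smallskip
\noindent\emph{Case 3: $\dim\cW=1$.} Fix $\delta>0$ and a continuous $\chi:\R\to[0,1]$ equal to $0$ on $[-\delta,\delta]$ and to $1$ outside $[-2\delta,2\delta]$. Put $\hat z=\int_0^z\chi$ and $\hat e=\zeta+\hat z$. Let $\psi_\pm(s)=\chi(s)/|s|$ for $\pm s>0$, and $\psi_\pm(s)=0$ otherwise. By \eqref{ent},
\[
\frac{d}{dt}\hat z^\pm\le\psi_\pm(z)R(e)\le c_0/\delta .
\]
So $\hat z^\pm$ is the sum of a linear function and a nonincreasing function. We take its right-continuous version, which is lower semicontinuous, and set
\[
p_k^\pm(t)=\min\{\hat z^\pm(t')+k(t'-t):\ t'\in I,\ t'\ge t\}.
\]
These functions are Lipschitz and $0\le p_k^\pm\le\hat z^\pm$. Their slope is $-k$ where $p_k^\pm<\hat z^\pm$, and it equals that of $\hat z^\pm$ a.e.\ elsewhere. At each point where $\hat z^\pm$ is differentiable, $p_k^\pm=\hat z^\pm$ for large $k$. Hence the set $I_k$ on which $p_k^+<\hat z^+$ or $p_k^-<\hat z^-$ has measure tending to zero.

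Put $z_k=p_k^+-p_k^-$ and $e_k=\zeta+z_k$. The first two terms in \eqref{cost} are at most $c_0|z_k-z|$. This is bounded, and it is at most $2c_0\delta$ outside $I_k$. On $I_k$ we have $z_k\dot z_k\le0$ a.e., so $\Delta(e_k)\le c_0$ there.

Outside $I_k$ we have $e_k=\hat e$ and $z_k\dot z_k\le\kappa R(e)$ a.e., where $\kappa=\chi(z)\hat z/z\in[0,1]$, with $\kappa=0$ if $z=0$. Write $R(e)=R(\zeta)+z\,\ell(e)$ with $\ell$ linear. Then
\[
\kappa R(e)-R(\hat e)=(\kappa-1)R(\zeta)+\hat z\,\big(\chi(z)\ell(e)-\ell(\hat e)\big),
\]
and therefore
\[
\Delta(e_k)\le c_0(1-\kappa)+|\chi(z)\ell(e)-\ell(\hat e)|\qquad\text{outside }I_k .
\]
Where $z\ne0$, the right-hand side tends boundedly to zero as $\delta\to0$. On $\{z=0\}$, the function $z^2$, which has bounded variation by \eqref{lim}, has derivative zero a.e. So $R(e)\ge0$ a.e.\ on this set, and $\Delta(e_k)=0$ on its part outside $I_k$. Letting $k\to\infty$ and then $\delta\to0$, we obtain \eqref{approx} along a diagonal sequence.
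\end{proof}

In several situations the criterion becomes algebraic.

\begin{corollary}\label{cor}
Suppose that Assumptions 1--3 hold.
\begin{enumerate}
\item[{\rm(a)}] If $\dim\cW\ge2$ and a $T$-observer rejects $\cS$, then $PA+A^TP$ is negative definite on $\cW_0$ for every solution $P$ of \eqref{R}.
\item[{\rm(b)}] Assume that $\left(\begin{smallmatrix}sI-A&B&D\\F&0&0\end{smallmatrix}\right)$ has full column rank whenever ${\rm Re}\,s\ge0$. Then a $T$-observer rejects $\cS$ if and only if \eqref{R} is solvable and, in case $\dim\cW\ge2$, the matrix $PA+A^TP$ is negative definite on $\cW_0$.
\item[{\rm(c)}] Assume that $q=p$, $m\ge2$ and $n-p\le m+1$. Then a $T$-observer rejects $\cS$ if and only if \eqref{lmi}--\eqref{pbc} have a solution with $\cS=\im(P^{-1}F^T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $\cW_0\neq\{0\}$ and $a\ge0$, then $e=0$, $\sigma=1$ is a limit motion.

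\smallskip
\noindent(b) A limit motion satisfies $\dot e-Ae\in\cU$ and $Fe=0$ in the sense of distributions. The Smith form of the given matrix provides a scalar Hurwitz polynomial $\chi$ with $\chi(d/dt)e=0$. Since $e$ is bounded on $(-\infty,0)$, it vanishes. If $\sigma$ is allowed to be nonzero, it satisfies $\dot\sigma\le2a\sigma$, and this forces $\sigma=0$ exactly when $a<0$.

\smallskip
\noindent(c) If \eqref{lmi}--\eqref{pbc} hold with this range, hidden motions satisfy $(\dot e,e)\le-\varepsilon|e|^2+(d,e)$ for some $\varepsilon>0$, which gives \eqref{H}.

Conversely, let a $T$-observer reject $\cS$. By \eqref{R}, $\R^n=\cZ\oplus\cW\oplus\cS$ is an orthogonal sum with $\cU=\cW\oplus\cS$, $\cW_0=\cW$, $\dim\cW=m$ and $\dim\cZ\le1$. On $\cN$ we have $(Ae,e)=Q(e)+R(e)$, where $Q(e)=(A_\cZ e,\zeta)$. The form $Q$ vanishes on $\cW$, and $R$ vanishes on $\cZ$. By (a), $R$ is negative definite on $\cW$. Also $Q$ is negative definite on $\cZ$, since otherwise $\dot\zeta=A_\cZ\zeta$, $z=0$, $\sigma=0$ would give a nonzero limit motion.

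Suppose that $Q(e)\ge0$ and $R(e)\ge0$ for some $e=\zeta+z\neq0$. Then $\zeta\ne0$, and $A_\cZ(\zeta+\theta z)=0$ for some $\theta\in(0,1]$. By concavity, $R(\zeta+\theta z)\ge0$. So the constant $\zeta+\theta z$ is a nonzero limit motion, which is impossible.

By Lemma \ref{yuan}, $\kappa Q+R$ is negative definite on $\cN$ for some $\kappa>0$. Multiply the scalar product on $\cZ$ by $\kappa$. This preserves \eqref{key} and makes $(Ae,e)$ negative definite on $\ker F$. Then \eqref{lmi} holds with $L=lP^{-1}F^T$ for large $l$.
\end{proof}

\begin{remark}
i) Part (b) is the counterpart of the theorem of Hautus \cite{hautus}. Its condition on $\cW_0$ has no analogue for linear plants or for $m=1$.

\noindent ii) Theorem \ref{range}(a) answers the question of \cite{al} negatively within the class of $T$-observers. It does not exclude observers that converge for $\xi_2=0$ without a linear estimate such as \eqref{T}, for instance the second-order sliding mode observers of \cite{dfl}.
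\end{remark}

\section{Examples}

\begin{example}
We return to the rotor with friction of \cite{juloski}, studied in \cite[Example 2]{ahl}. After the normalization of the friction law,
\[
A=\begin{pmatrix}0&1&-1\\-0.1526&-\gamma&0\\2.2301&0&\beta\end{pmatrix},\quad
B=\begin{pmatrix}0\\0\\30.6748\end{pmatrix},\quad
G=\begin{pmatrix}0\\8.3841\\0\end{pmatrix},
\]
with $C=(0\;\;0\;\;1)$, $F=(1\;\;0\;\;0)$, $\gamma=4.6688$ and $\beta\approx0.64$. We only use $0<\beta<\gamma$. Assumption 2 holds because $CA^2G\ne0$. Since $FG=0$, Theorem \ref{range} shows that no $T$-observer rejects an unknown motor torque.

Now take $D=(1,-\beta,-\beta)^T$. Condition \eqref{R} holds if we make $\cS$ orthogonal to $\cN$ and put $|e|^2=(e_2^2+e_3^2)/30.6748$ on $\cN$. Here $\cW=\im B$, and the limit motions satisfy
\[
\dot e_2=-(\gamma-\beta)e_2-\beta e_3,\qquad\frac12\frac d{dt}e_3^2\le\beta e_2e_3 .
\]
So $V=e_2^2+e_3^2$ satisfies $\dot V\le-2(\gamma-\beta)e_2^2$. As $t\to-\infty$, it follows that $e_2\to0$ and $e_3^2\to V(-\infty)$. If $V(-\infty)>0$, then $e_3$ has a constant sign near $-\infty$, because \eqref{ent} excludes upward jumps of $(e_3^\pm)^3$. Then $\dot e_2$ has a nonzero limit, which is absurd. Hence $V=0$, and \eqref{slide} is an optimal $T$-observer rejecting $\cS$.

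On the other hand, every solution of \eqref{R} has $\langle PAB,B\rangle=C\Pi AB=0$, while $FB=0$. So no solution of \eqref{lmi}--\eqref{pbc} has this observational range, and Corollary \ref{cor}(c) fails for $m=1$.
\end{example}

\begin{example}
A $T$-observer may exist although no nonzero subspace can be rejected. Omitting $\xi$ from the notation, consider
\[
\dot x_1=x_1+x_3,\quad\dot x_2=2x_2+x_3,\quad\dot x_3\in-x_1-x_2-\Sign(x_1+5x_2+x_3)+u,\quad y=x_3 .
\]
For $\cS=\{0\}$, condition \eqref{R} holds with $P=C^TC+\diag(1,1,0)$, and $\cW=\{0\}$. The limit motions are $e=(c_1\exp t,\,c_2\exp2t,\,0)$ with $(e_1+e_2)(e_1+5e_2)\le0$. Letting $t\to-\infty$ gives $c_1=0$, and then $c_2=0$. So a $T$-observer exists.

Suppose that a line can be rejected. By Theorem \ref{range} it is not contained in $\ker F$, so we may take $D=(D_1,D_2,1)^T$. The hidden motions with $d=0$ and $w=-kCe$, $k\ge0$, form a planar linear system with characteristic polynomial
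\[
\chi_k(s)=(s-1)(s-2)-D_1(1+k)(s-2)-D_2(1+5k)(s-1).
\]
By Theorem \ref{exact} it is Hurwitz, so $1<\chi_k(2)/\chi_k(1)<4$. But this ratio is four times larger for $k=3$ than for $k=0$, a contradiction. In particular \eqref{lmi}--\eqref{pbc} are infeasible.
\end{example}

\begin{example}
The variable $\sigma$ cannot be omitted from Theorem \ref{main}. Let $x_1,\dots,x_4\in\R^2$, let $\Omega$ be the rotation by $\pi/2$, and let $\Gamma=\diag(3,-1)$. For $\theta\in\R$ and $\cS=\{0\}$, consider
\[
\dot x_1=x_2,\quad\dot x_2=x_3-x_4,\quad\dot x_3\in\theta(x_3-x_4)+\Gamma x_4-\Sign(x_3)+u,\quad\dot x_4=\Omega x_4,\quad y=x_1 .
\]
Condition \eqref{R} holds with $P=I$. Both $\cW$ and $\cW_0$ equal the $x_3$-plane, and $a=\theta$. The linear relations in \eqref{lim} give $e_1=e_2=0$, $e_3=e_4$ and $\dot e_4=\Omega e_4$. If $e=0$, a nonzero $\sigma$ exists exactly when $\theta\ge0$. If $e\neq0$, we scale so that $\|e_4\|=1$, and the inequality in \eqref{lim} becomes
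\begin{equation}\label{store}
\tfrac12\dot\sigma\le\theta\sigma+1+2\cos(2t+\varphi)
\end{equation}
for some phase $\varphi$.

Hidden motions with $d=0$ correspond to $\sigma=0$, so the nonzero ones last at most $2\pi/3$. Thus, for every $\theta$, undisturbed data on a longer interval determine the state exactly.

For $\theta<0$, every bounded solution of \eqref{store} on $(-\infty,0)$ lies below the periodic solution of the corresponding equation. The minimum of that solution is $1/|\theta|-2/\sqrt{1+\theta^2}$. Consequently a $T$-observer exists if and only if
\[
\theta<-1/\sqrt3 .
\]
\end{example}

\section{Conclusions}

Under Assumptions 1--3, we have characterized the subspaces of uncertainties that a $T$-observer can reject and the constants that it can achieve. The range condition and the equality $B^TP=C-KF$ are forced by the plant, and the ideal sliding motion is optimal whenever a full observational range is rejected. The Lyapunov inequality is replaced by the absence of nonzero limit motions.

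Some questions remain. When $\dim\cS<p$, the optimal estimator of Theorem \ref{exact} uses the whole past of the data, and we do not know whether a finite-dimensional observer attains the same constants. We have not given a finite algorithm that tests Theorem \ref{main}(b) in all cases. Measurement noise, bounded inputs, an additional Lipschitz nonlinearity and products of several scalar operators also lie outside the present analysis.

\end{document}
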